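\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\mathrm{Re}}
\renewcommand{\Im}{\mathrm{Im}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hE}{\widehat{E}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{note}{Note}
\newtheorem{exmp}{Example}

\title{A Short Proof and a Correction of the Feasibility Theorem\\
for the Schur Method of Pole Assignment in Descriptor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo's Schur method assigns the poles of a strongly controllable descriptor system by proportional plus derivative state feedback, one real pole or conjugate pair at a time. Its main theorem asserts that every step is feasible. We show that this can fail when the eigenvectors for the infinite poles are chosen arbitrarily, as the method allows. We then give a short proof of an exact version, valid for every such choice, which contains all true instances of the original statement. The method can be completed if and only if those eigenvectors satisfy one rank condition, and this condition can always be met. The proof uses a dimension count and a lemma on nilpotent matrices. It needs no canonical form and no earlier pole assignment theorem.
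\end{abstract}

\noindent\emph{Key words:} descriptor system; pole assignment; proportional plus derivative state feedback; generalized real Schur form.

\section{Introduction}\label{sec1}

Let a descriptor system be given by
\begin{equation}\label{sys}
E\dot x(t)=Ax(t)+Bu(t),
\end{equation}
with $E,A\in\RR^{n\times n}$ and with $B\in\RR^{n\times m}$ of full column rank. Proportional plus derivative state feedback replaces $(A,E)$ by $(A+BF,E+BG)$. Put $q=\rank[E\ \ B]$ and fix an integer $r$ with $q-m\le r\le q$. We are concerned with the following task.

\medskip
\noindent\emph{Pole assignment problem.} Given a self-conjugate list $\mathfrak L$ of $r$ complex numbers, find $F,G\in\RR^{m\times n}$ for which $(A+BF,E+BG)$ is regular, has index at most one, and has the finite eigenvalues $\mathfrak L$.
\medskip

Bunse-Gerstner, Mehrmann and Nichols \cite{BMN} showed that a solution exists when \eqref{sys} is strongly controllable (S-controllable). To obtain a robust solution, one may build a Schur form of the closed-loop system column by column and keep its off-diagonal part small. For $E=I$ this was done in \cite{Chu,GCQX,GQCX}, and a Schur--Newton iteration for descriptor systems was given in \cite{LC}.

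The direct method \texttt{DRSchurS} of Guo \cite{Guo} places the $n-r$ infinite poles first and the finite ones afterwards. Each finite step selects a null vector of a certain matrix $M$. The main result, \cite[Theorem~6]{Guo}, gives the dimension of the null space and asserts that it always contains a usable vector. An analogue for $E=I$ appears in \cite[Section~III-C]{GQCX}. The argument in \cite{Guo}, the only one we know for descriptor systems, distinguishes cases by the rank of a submatrix of $M$. It then constructs two separate block triangular reductions of the system, and derives a contradiction from each by means of the existence theorem of \cite{BMN}.

That statement needs a correction. The method starts from an arbitrary orthonormal set $P_{n-r}$ of admissible eigenvectors for the infinite poles, and a poor choice makes the statement false, as a $3\times3$ example will show. The quantity that decides the matter is
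\begin{equation}\label{defect}
d=n-\rank[E\ \ AP_{n-r}\ \ B].
\end{equation}
For an S-controllable system on which $j$ finite poles have been placed, we prove that a further real pole can be placed exactly when $j+1\le r-d$, and a conjugate pair exactly when $j+2\le r-d$. The dimension formula of \cite{Guo} holds for every $d$. Thus $d=0$ gives all the conclusions of \cite[Theorem~6]{Guo}, and for $d>0$ we determine which of them survive. We also show how to choose $P_{n-r}$ with $d=0$.

The whole proof consists of Lemma~\ref{lem} and the dimension count in Section~\ref{sec31}. It treats real and complex poles together and makes no reduction of the system to triangular form. The existence theorem of \cite{BMN} is not used; it follows as a corollary.

Several ingredients are classical. Controllability is used through rank tests of Hautus type \cite{Hau}. Passing to a rectangular pencil by annihilating $B$ is a standard device \cite{JK,KNC}, and rank conditions involving the infinite eigenvectors are familiar from \cite{KNC,BMN}. For $E=I$, a proof of the pole assignment theorem without canonical forms was given by Eising \cite{Eis}. Lemma~\ref{lem} could also be read off the Kronecker form \cite{Gan}, so we claim no novelty for it as a fact about pencils.

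Section~\ref{sec2} describes the method and proves the lemma. Section~\ref{sec3} contains the main theorem and its consequences. The counterexample is in Section~\ref{sec4}, and Section~\ref{sec5} concludes.

\section{Notations and Preliminaries}\label{sec2}

The symbols $\cR(\cdot)$ and $\cN(\cdot)$ stand for range and null space. They are taken over $\CC$; for a real matrix both have real bases. Matrices with no rows or no columns are allowed. Let $[Q_1\ \ Q_2]$ be a real orthogonal matrix with $\cR(Q_1)=\cR(B)$, and let the columns of $N_\infty$ be a real basis of $\cN(E)$. We assume throughout that \eqref{sys} is \emph{S-controllable}, that is,
\begin{equation}\label{S}
\rank[A-\mu E\ \ B]=n\quad\text{for all }\mu\in\CC,
\qquad
\rank[E\ \ AN_\infty\ \ B]=n.
\end{equation}

We recall the construction of \cite{Guo}. After the infinite poles and $j$ finite poles have been placed, where $0\le j\le r$, put $k=n-r+j$. At this stage one has real matrices $P_k,X_k$ of size $n\times k$ and $S_k,T_k$ of size $k\times k$ with
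\begin{gather}
P_k^\top P_k=I_k,\qquad
Q_2^\top AP_k=Q_2^\top X_kS_k,\qquad
Q_2^\top EP_k=Q_2^\top X_kT_k,\label{schur}\\
S_k=\begin{bmatrix}I_{n-r}&S_{12}\\0&S_{22}\end{bmatrix},\qquad
T_k=\begin{bmatrix}0&T_{12}\\0&T_{22}\end{bmatrix},\qquad
T_{22}\in\RR^{j\times j}\text{ nonsingular}.\label{blocks}
\end{gather}
The finite poles placed so far are the eigenvalues of $T_{22}^{-1}S_{22}$. Only $Q_2^\top X_k$ matters here, and $Q_1^\top X_k$ is fixed at the end. The first $n-r$ columns of $P_k$ form the matrix $P_{n-r}$ in \eqref{defect}.

To start, let the columns of $Z_\infty\in\RR^{n\times l}$ be an orthonormal basis of $\cN(Q_2^\top E)$. Then $l=n-q+m\ge n-r$. Algorithm~1 of \cite{Guo} takes an arbitrary $W\in\RR^{l\times(n-r)}$ with orthonormal columns and sets
\begin{equation}\label{start}
P_{n-r}=Z_\infty W,\qquad Q_2^\top X_{n-r}=Q_2^\top AP_{n-r},\qquad
S_{n-r}=I_{n-r},\qquad T_{n-r}=0.
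\end{equation}

To place a finite pole $\lambda$, write $\lambda=\epsilon_1/\epsilon_2$ with $\epsilon_2\ne0$, taking $\epsilon_1,\epsilon_2$ real if $\lambda$ is real. This covers the three normalizations used in \cite{Guo}. The next step needs a null vector, with blocks $p,x,v_S,v_T$, of
\begin{equation}\label{M}
M=\begin{bmatrix}
Q_2^\top A&-\epsilon_1Q_2^\top&-Q_2^\top X_k&0\\
Q_2^\top E&-\epsilon_2Q_2^\top&0&-Q_2^\top X_k\\
P_k^\top&0&0&0
\end{bmatrix}.
\end{equation}

If $\lambda$ is real, the null vector is taken real and must have $p\neq0$. It is scaled to $\|p\|_2=1$. Then $p$ and $x$ are appended to $P_k$ and $X_k$, while $S_k$ and $T_k$ are bordered by the columns $v_S,v_T$ and the diagonal entries $\epsilon_1,\epsilon_2$.

If $\lambda$ is not real, $\Re(p)$ and $\Im(p)$ must be linearly independent. Multiplying the null vector by a unimodular scalar makes $p^\top p$ real, so that $\Re(p)\perp\Im(p)$; this is the Jacobi rotation of \cite{GCQX}. Put
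\[
\Sigma=\diag(\|\Re(p)\|_2,\|\Im(p)\|_2),\quad
\langle z\rangle=[\Re(z)\ \ \Im(z)]\Sigma^{-1},\quad
D(\epsilon)=\Sigma\begin{bmatrix}\Re(\epsilon)&\Im(\epsilon)\\-\Im(\epsilon)&\Re(\epsilon)\end{bmatrix}\Sigma^{-1}.
\]
One proceeds as before with $\langle p\rangle,\langle x\rangle,\langle v_S\rangle,\langle v_T\rangle$ and the diagonal blocks $D(\epsilon_1),D(\epsilon_2)$. Since $\langle\epsilon z\rangle=\langle z\rangle D(\epsilon)$ and $D(\epsilon_2)^{-1}D(\epsilon_1)=D(\lambda)$, this preserves \eqref{schur}--\eqref{blocks} and places $\lambda$ and $\bar\lambda$.

Feasibility therefore depends only on the first blocks $p$ of the null vectors of $M$. The following lemma will supply them.

\begin{lem}\label{lem}
Let $\hA,\hE\in\CC^{s\times n}$ satisfy
\begin{equation}\label{hyp}
\cR(\hA-\mu\hE)=\CC^s\quad\text{for all }\mu\in\CC,
\qquad
\cR(\hE)+\hA\,\cN(\hE)=\CC^s.
\end{equation}
If $\hE\ne0$, then for each $\lambda\in\CC$ there is a vector $p$ with $\hA p=\lambda\hE p$ and $\hE p\ne0$.
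\end{lem}

\begin{proof}
Put $C=\hA-\lambda\hE$. If there is no such $p$, then $\cN(C)\subseteq\cN(\hE)$, so $\hE=HC$ for a square matrix $H$. The factorization
\[
\hA-\mu\hE=\bigl(I-(\mu-\lambda)H\bigr)C
\]
and the first hypothesis show that $H$ has no nonzero eigenvalue. Hence $H$ is nilpotent.

On $\cN(\hE)$ we have $H\hA=HC=\hE=0$. Applying $H$ to the second hypothesis therefore gives $\cR(H)=\cR(H\hE)\subseteq\cR(H^2)$. For a nilpotent matrix this forces $H=0$, and so $\hE=0$, a contradiction.
\end{proof}

\section{Feasibility of the Schur method}\label{sec3}

\subsection{Assigning the finite poles}\label{sec31}

\begin{thm}\label{main}
Let $(E,A,B)$ be S-controllable, let \eqref{schur}--\eqref{blocks} hold with $k=n-r+j$, and let $d$ be given by \eqref{defect}. For $\lambda=\epsilon_1/\epsilon_2$ with $\epsilon_2\ne0$, let $Z_1$ consist of the first $n$ rows of a matrix whose columns are a basis of $\cN(M)$. Then:
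\begin{enumerate}
\item[(a)] $\dim\cN(M)=2m+k$;
\item[(b)] $Z_1\ne0$ if and only if $j+1\le r-d$;
\item[(c)] for $\lambda\notin\RR$, the space $\cR(Z_1)$ contains a vector with linearly independent real and imaginary parts if and only if $j+2\le r-d$.
\end{enumerate}
\end{thm}

\begin{proof}
Choose $L\in\RR^{s\times n}$ of full row rank with $\cN(L)=\cR([X_k\ \ B])$, so that $\rank(Q_2^\top X_k)=n-m-s$. Put $\hA=LA$ and $\hE=LE$. By \eqref{schur}, $\hA P_k=\hE P_k=0$. Multiplying the matrices in \eqref{S} by $L$ gives \eqref{hyp}. Hence $\cN(\hA-\lambda\hE)$ has dimension $n-s$ and contains $\cR(P_k)$, and the space
\[
\cK=\{p\in\CC^n:\ P_k^\top p=0,\ \hA p=\lambda\hE p\}
\]
has dimension $n-s-k=r-j-s$.

Subtract $\lambda$ times the second block row of $M$ from the first. The equations for a null vector become
\[
P_k^\top p=0,\qquad
Q_2^\top(A-\lambda E)p=Q_2^\top X_k(v_S-\lambda v_T),\qquad
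\epsilon_2Q_2^\top x=Q_2^\top(Ep-X_kv_T).
\]
They can be solved for $x,v_S,v_T$ exactly when $p\in\cK$, so $\cR(Z_1)=\cK$. For each such $p$, the vectors $v_T$ and $Q_1^\top x$ are free, and $v_S$ is determined modulo $\cN(Q_2^\top X_k)$. Thus
\[
\dim\cN(M)=(n-s-k)+k+m+\bigl(k-(n-m-s)\bigr)=2m+k,
\]
which is (a).

Split $P_k=[P_{n-r}\ \ P'']$ and $X_k=[X'\ \ X'']$ as in \eqref{blocks}. Modulo $\cR(B)$, the relations \eqref{schur} give $X'=AP_{n-r}$ and $X''=(EP''-X'T_{12})T_{22}^{-1}$. So $[E\ \ X_k\ \ B]$ has the same range as $[E\ \ AP_{n-r}\ \ B]$, and $\rank\hE=(n-d)-(n-s)=s-d$. Consequently
\begin{equation}\label{count}
r-d-j=\dim\cK+\rank\hE .
\end{equation}

If $\hE=0$, then $\cK$ has a real basis of $r-d-j$ vectors, and (b) and (c) follow at once.

If $\hE\ne0$, take $p$ from Lemma~\ref{lem} and replace it by $p-P_kP_k^\top p$. Then $p\in\cK$ and $\hE p\ne0$. Hence $Z_1\ne0$, and \eqref{count} gives $r-d-j\ge2$. If moreover $\lambda\notin\RR$, then $p$ is not a multiple of a real vector $u$, since the imaginary part of $\hA u=\lambda\hE u$ would give $\hE u=0$. So $\Re(p)$ and $\Im(p)$ are linearly independent. Both sides of each equivalence in (b) and (c) are therefore true in this case.
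\end{proof}

\begin{note}
In \cite[Theorem~6]{Guo}, the conclusion of (b) is asserted whenever $j+1\le r$, and that of (c) whenever $j+2\le r$. These are the conditions above with $d=0$. As (b) and (c) are equivalences, no true instance of those assertions is lost.
\end{note}

\subsection{Assigning the infinite poles}\label{sec32}

The number $d$ is settled by the choice of $W$ in \eqref{start}. Let the columns of $U\in\RR^{n\times(n-q)}$ be a basis of $\cN([E\ \ B]^\top)$, and put $\Gamma=U^\top AZ_\infty$.

\begin{prop}\label{choice}
For an S-controllable system, $\rank\Gamma=n-q$ and $d=n-q-\rank(\Gamma W)$. Moreover:
\begin{enumerate}
\item[(a)] there is a $W$ with $\cR(W)\supseteq\cR(\Gamma^\top)$, and any such $W$ gives $d=0$;
\item[(b)] every $W$ gives $d=0$ if and only if $q=n$ or $r=q-m$.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{S}, $U^\top AN_\infty$ has full row rank. Since $\cR(N_\infty)\subseteq\cR(Z_\infty)$, so has $\Gamma$. The formula for $d$ follows from $\rank[E\ \ AP_{n-r}\ \ B]=q+\rank(U^\top AP_{n-r})$.

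For (a), note that $n-q\le n-r\le l$. An orthonormal basis of $\cR(\Gamma^\top)$ can thus be extended to $n-r$ orthonormal columns. If $\cR(W)\supseteq\cR(\Gamma^\top)$, then $\Gamma WW^\top=\Gamma$, so $d=0$.

For (b), $\Gamma$ has no rows if $q=n$, and $W$ is square and orthogonal if $r=q-m$. In both cases $d=0$. Otherwise $\Gamma$ has a row and $n-r<l$. We can then take the columns of $W$ orthogonal to that row, which gives $d\ge1$.
\end{proof}

\begin{note}
The companion result \cite[Theorem~5]{Guo} on the infinite poles needs no correction. With $W_i$ the first $i<n-r$ columns of $W$, it concerns the equations $Q_2^\top x=Q_2^\top(AZ_\infty w-X_iv_S)$ and $W_i^\top w=0$. Their solutions are parametrized by $w\in\cN(W_i^\top)$, $v_S$ and $Q_1^\top x$. They form a space of dimension $(l-i)+i+m=l+m$, and $w\ne0$ is possible because $i<l$.
\end{note}

\subsection{Determining the feedback}\label{sec33}

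\begin{cor}\label{cor}
Let $(E,A,B)$ be S-controllable and $q-m\le r\le q$. If $d=0$, the construction of Section~\ref{sec2} can be completed and solves the pole assignment problem, whatever the order of the real poles and conjugate pairs and whichever admissible null vectors are selected. If $d>0$, it cannot be completed. In particular, the problem always has a solution.
\end{cor}

\begin{proof}
By \eqref{count}, $j\le r-d$ at every stage, so $j=r$ cannot be reached if $d>0$.

If $d=0$, Theorem~\ref{main} permits every step, and we arrive at $k=n$. Taking $\mu=0$ in \eqref{S} shows that $Q_2^\top A$ has full row rank. By \eqref{schur}, so has $Q_2^\top X_n$, and we may choose $Q_1^\top X_n$ to make $X_n$ nonsingular. With $B^\dagger=(B^\top B)^{-1}B^\top$, set
\[
F=B^\dagger(X_nS_nP_n^\top-A),\qquad G=B^\dagger(X_nT_nP_n^\top-E).
\]
The matrices in parentheses have their columns in $\cR(B)$, by \eqref{schur}. Hence
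\[
A+BF=X_nS_nP_n^\top,\qquad E+BG=X_nT_nP_n^\top .
\]
The polynomial $\det(S_n-\mu T_n)=\det(S_{22}-\mu T_{22})$ has the roots $\mathfrak L$, and its degree is $r=\rank T_n$. So the closed-loop pair is regular, of index at most one, with the prescribed poles. The last assertion follows from Proposition~\ref{choice}(a).
\end{proof}

\section{An example}\label{sec4}

\begin{exmp}
Let $e_1,e_2,e_3$ be the columns of $I_3$, and take
\[
E=\diag(1,1,0),\qquad A=I_3,\qquad B=[e_1\ \ e_2],\qquad r=2.
\]
This system is S-controllable, with $q=m=2$. We may take $Q_2=e_3$. Then $Q_2^\top E=0$, and we may take $Z_\infty=I_3$.

The choice $W=e_1$ is allowed by \cite[Algorithm~1]{Guo}. It gives $P_1=e_1$, $Q_2^\top X_1=0$ and $d=1$. For $j=0$, the equations for a null vector of $M$ read
\[
e_3^\top p=\epsilon_1e_3^\top x,\qquad 0=\epsilon_2e_3^\top x,\qquad e_1^\top p=0 .
\]
So $p$ is a multiple of $e_2$, and a conjugate pair cannot be placed although $j+2\le r$. This contradicts \cite[Theorem~6(c)]{Guo}.

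If a real pole is placed instead, then $P_2=[e_1\ \ {\pm e_2}]$ and $Q_2^\top X_2=0$. The next step has the additional equation $e_2^\top p=0$, which forces $p=0$ although $j=1<r$. This contradicts \cite[Theorem~6(b)]{Guo}.

Here $\Gamma=e_3^\top$ for $U=e_3$, so Proposition~\ref{choice}(a) selects $W=\pm e_3$. With that choice any two self-conjugate poles can be placed.
\end{exmp}

\begin{note}
The proof in \cite{Guo} confines $B$ to a leading block of order $n-r+j$ and infers that at most $j$ finite poles are assignable. Feedback may, however, place more than $j$ finite poles in that block. In the example with $j=1$, the block is equivalent to $(I_2,I_2,I_2)$ and admits two.
\end{note}

\section{Conclusions}\label{sec5}

For an S-controllable system, the feasibility of each finite step of the Schur method follows from Lemma~\ref{lem} and the identity \eqref{count}. The method can be completed precisely when $\rank[E\ \ AP_{n-r}\ \ B]=n$. Replacing the arbitrary matrix $W$ in its first stage by the one in Proposition~\ref{choice}(a) guarantees this and leaves the later steps unchanged. Our results concern exact arithmetic. How the remaining freedom in $W$ affects the robustness of the closed-loop system is not addressed here.

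\begin{thebibliography}{99}

\bibitem{BMN}
A.~Bunse-Gerstner, V.~Mehrmann and N.~K. Nichols.
Regularization of descriptor systems by derivative and proportional state feedback.
\emph{SIAM J. Matrix Anal. Appl.}, 13:46--67, 1992.

\bibitem{Chu}
E.~K.-W. Chu.
Pole assignment via the Schur form.
\emph{Systems Control Lett.}, 56:303--314, 2007.

\bibitem{Eis}
R.~Eising.
Pole assignment: a new proof and algorithms.
Memorandum COSOR 8110, Technische Hogeschool Eindhoven, 1981.

\bibitem{Gan}
F.~R. Gantmacher.
\emph{The Theory of Matrices}, Vol.~2.
Chelsea, New York, 1959.

\bibitem{Guo}
Z.-C. Guo.
Schur method for robust pole assignment of descriptor systems via proportional plus derivative state feedback.
arXiv:1608.06422, 2016.

\bibitem{GCQX}
Z.-C. Guo, Y.-F. Cai, J.~Qian and S.-F. Xu.
A modified Schur method for robust pole assignment in state feedback control.
arXiv:1410.2989, 2014.

\bibitem{GQCX}
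Z.-C. Guo, J.~Qian, Y.-F. Cai and S.-F. Xu.
Refined Schur method for robust pole assignment with repeated poles.
arXiv:1602.08588, 2016.

\bibitem{Hau}
M.~L.~J. Hautus.
Controllability and observability conditions of linear autonomous systems.
\emph{Indag. Math.}, 31:443--448, 1969.

\bibitem{JK}
S.~Jaffe and N.~Karcanias.
Matrix pencil characterization of almost $(A,B)$-invariant subspaces: a classification of geometric concepts.
\emph{Internat. J. Control}, 33:51--93, 1981.

\bibitem{KNC}
J.~Kautsky, N.~K. Nichols and E.~K.-W. Chu.
Robust pole assignment in singular control systems.
\emph{Linear Algebra Appl.}, 121:9--37, 1989.

\bibitem{LC}
T.~Li and E.~K.-W. Chu.
A Schur--Newton algorithm for robust pole assignment of descriptor systems.
\emph{Taiwanese J. Math.}, 12:1805--1825, 2008.

\end{thebibliography}

\end{document}
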